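\documentclass{article}
\usepackage{amssymb, fullpage}
\usepackage{amsmath, amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{On Choosing the Layout in the Minimum Latency Scheduling Problem on the Euclidean Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum latency scheduling (MLS) problem in the physical (SINR) model when the positions of the nodes are not given. The input is only a multigraph of $m$ messages. The goal is to place its nodes in the Euclidean plane, and to choose rounds and power levels, so that all messages are delivered, each in a single hop, in as few rounds as possible.

For every fixed path loss exponent $\alpha>2$ and threshold $\beta\geq 1$, we show that a weighted spectral gap of the multigraph determines the optimum up to a polylogarithmic factor. The proof gives a randomized $O(\log^9 m)$-approximation algorithm. Planar multigraphs of maximum degree $\Delta$ need only $\Theta(\Delta)$ rounds, and this fails even for binary trees if the ratio between power levels is bounded. For $\beta=1$ and $\alpha\geq 3$, deciding whether three rounds suffice is NP-hard.
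\end{abstract}

\section{Introduction}
In this paper, we ask how quickly a prescribed set of wireless messages can be delivered if we may decide where the nodes stand. Lin and Schalekamp~\cite{LS12} prove that the MLS problem with arbitrary power levels is NP-hard in the plane. They motivate the problem by a system designer who is free to choose the sensors and their powers, and much of their proof consists of laying out a pattern of messages so that three rounds suffice. This suggests giving the layout to the designer as well. Which patterns of messages have a fast layout, and can one be found efficiently?

Let $H$ be a directed multigraph with $m$ messages and maximum degree $\Delta$. Let $T^*(H)$ be the least number of rounds over all layouts, schedules and power levels. Fix a path loss exponent $\alpha>2$ and a threshold $\beta\geq1$. Our main result is that
\[
\Omega\!\left(\frac{\Lambda(H)}{\log m}\right)\;\leq\; T^*(H)\;\leq\; O\!\left(\Lambda(H)\log^8 m\right).
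\]
Here $\Lambda(H)$ is the largest spectral gap of $H$ over all probability weights on its nodes in which no node has more than half the weight. Its definition involves no geometry. The upper bound is attained by a randomized polynomial time algorithm, which is therefore an $O(\log^9m)$-approximation. The algorithm uses a single power level.

For planar multigraphs we remove the logarithms, and show that $T^*(H)=\Theta(\Delta)$. Thus in the right layout, interference costs only a constant factor beyond the rule that a node handles one message per round. This needs unrestricted powers: if the ratio between power levels is bounded, every layout of a complete binary tree takes $\Omega((\log m)^{1/(\alpha+1)})$ rounds. Finally, for $\beta=1$ and $\alpha\geq3$, it is NP-hard to decide whether $T^*(H)\leq3$, and hence to approximate $T^*(H)$ within a factor less than $\frac43$.

The difficulty in the main result is that a fast layout may need messages of very different lengths. Long messages must be kept far from one another, but moving them apart stretches other messages, which must then be moved apart in turn. The key observation is that the spectral gap bounds the total stretching, so that this process can be made to die out geometrically.

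\subsection{Previous Work}
The physical model is due to Gupta and Kumar~\cite{GK00}. Their bounds for arbitrary networks optimize the positions together with the traffic, whereas our traffic is prescribed. For a \emph{given} layout, variants of the MLS problem are shown to be NP-hard in~\cite{GOW07,KVW10,LS12}. With arbitrary powers and $\alpha>2$, Kesselheim~\cite{K11} gives an $O(\log m)$-approximation. Halld\'orsson and Tonoyan~\cite{HT15} give an $O(\log^* D)$-approximation, where $D$ is the ratio between the longest and the shortest message. For a given layout, a single power level can be worse than arbitrary powers by a factor $\Omega(m)$~\cite{MW06,FKRV09}. Our results show that the worst case factor is $(\log m)^{\Theta(1)}$ when the layout is free. We know of no earlier approximation algorithm or hardness result for choosing the layout of a given multigraph of messages.

The closest results say that graphs with good geometric representations are poorly connected. Spielman and Teng~\cite{ST07} use circle packings to bound the spectral gap of planar graphs. Le and Than~\cite{LT22} find small separators in \emph{lanky} geometric graphs, in which few long edges leave any ball. Hume, Mackay and Tessera~\cite{HMT} compute the Poincar\'e profiles of hyperbolic spaces. Our lower bound is of this kind, and is a weighted analogue of their $L^2$ bound for hyperbolic $3$-space. Our main contribution is the converse, which builds a layout from the spectral condition alone.

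Vempala~\cite{V98}, building on the volume respecting embeddings of Feige~\cite{F00}, approximates the least possible length of the longest edge in a grid layout within a polylogarithmic factor. That objective does not capture latency. A complete binary tree needs an edge of length $\Omega(\sqrt m/\log m)$ in the grid, and yet has $T^*=O(1)$. We do use Feige's idea of bounding crowding by counting tuples of logarithmic size.

\subsection{Outline}
Section~\ref{sec:pre} contains the definitions, and Section~\ref{sec:high} an overview. We treat general multigraphs in Section~\ref{sec:general} and planar multigraphs in Section~\ref{sec:planar}. The hardness reduction is in Section~\ref{sec:hard}, and Section~\ref{sec:open} lists open problems. Two calculations are deferred to the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Minimum Latency Layout Problem}
We are given a directed multigraph $H=(V,M)$ without loops or isolated nodes, with $m=|M|\geq2$ messages. Message $e$ has sender $u_e$ and receiver $v_e$. The degree of a node counts the messages it sends or receives, with multiplicity. A \emph{layout} places the nodes at distinct points of $\R^2$. We write $d$ for Euclidean distance, and $\ell_e=d(u_e,v_e)$ for the length of $e$. We seek a layout and a partition of $M$ into as few feasible sets, called rounds, as possible. The optimum is $T^*(H)$. Throughout, $L=\lceil\log_2m\rceil$.

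\subsection{Physical Model (SINR Model)}
A set $S$ of messages is \emph{feasible} if no two of them share a node, and there are powers $P_e>0$ such that
\[
\frac{P_e}{\ell_e^\alpha}\;>\;\beta\sum_{e'\in S\setminus\{e\}}\frac{P_{e'}}{d(u_{e'},v_e)^\alpha}\qquad\text{for all }e\in S.
\]
In particular $T^*(H)\geq\Delta$. We omit background noise, since it can be overcome by multiplying all powers by a common factor. The parameters $\alpha>2$ and $\beta\geq1$ are fixed, and hidden constants may depend on them.

\subsection{Weighted Spectral Gap}
The \emph{energy} of $f:V\to\R$ is $\En(f)=\sum_{e\in M}(f(u_e)-f(v_e))^2$. For a probability distribution $\mu$ on $V$, let
\[
\lambda(\mu)=\min_{f:\ \Var_\mu f>0}\frac{\En(f)}{\Var_\mu f},
\qquad\text{and let}\qquad
\Lambda=\Lambda(H)=\sup\{\lambda(\mu):\ \mu(v)\leq\tfrac12\text{ for all }v\}.
\]
For a given $\mu$, a minimizer is found by solving a generalized eigenvalue problem. For uniform $\mu$ we have $\lambda(\mu)=|V|\lambda_2$, where $\lambda_2$ is the second smallest Laplacian eigenvalue.

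We also have $\Lambda\geq2\Delta$. To see this, put mass $\frac12$ on a node $v$ of degree $\Delta$, and mass $\frac1{2\Delta}$ on the other end of each of its messages. Then $\Var_\mu f\leq\sum_u\mu(u)(f(u)-f(v))^2\leq\En(f)/(2\Delta)$.

\section{High Level Overview of the Constructions}\label{sec:high}
In a layout with a short schedule, a disc meets the ends of few messages that are longer than its radius. A bump function on the plane then has small energy, and this gives the lower bound.

For the upper bound, we use functions of small energy to split a set of messages recursively. Each cluster of the recursion receives a function that equals $1$ on its senders and $0$ on the senders of unrelated clusters. We multiply these functions by random vectors and add them up. This spreads most of the senders over the plane, at polylogarithmic density and small total energy. Every message carries a weight, which represents the area it needs. When spreading stretches a message too much, we raise its weight and spread it again at the larger scale. The total weight still to be handled halves in each phase.

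For planar multigraphs we use a circle packing. Adjacent circles can have very different radii when degrees are large, so we first replace each node by a binary tree. A message then follows a path of logarithmic length. The deep parts of these paths carry exponentially few messages, so we can afford to give them a polynomially wider clearance.

\section{General Multigraphs}\label{sec:general}
\subsection{Lower Bound}
The first lemma is a standard sparsity property of feasible sets; compare~\cite[Proposition~2]{K11}.

\begin{lemma}\label{lem:sparse}
A feasible set contains $O(1)$ messages of length at least $r$ that have an endpoint in a given disc of radius $r$.
\end{lemma}
\begin{proof}
Among such messages with their sender in the disc, $d(u_{e'},v_e)\leq3\ell_e$. The SINR inequality for the one of least power shows that there are fewer than $3^\alpha+1$ of them. Among those with their receiver in the disc, $d(u_{e'},v_e)\leq3\ell_{e'}$. The inequality for the one of least signal $P_e/\ell_e^\alpha$ gives the same bound.
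\end{proof}

\begin{lemma}\label{lem:lower}
With $T=T^*(H)$, we have $\Lambda=O(T\log(2m/T))$.
\end{lemma}
\begin{proof}
Fix an optimal layout, and a distribution $\mu$ with no mass above $\frac12$. Take a smallest closed disc of mass at least $\frac23$. Its radius is positive; call it $4\rho$. It is covered by $64$ discs of radius $\rho$, and one of them, with center $z$ say, has mass at least $\frac1{96}$. By minimality, the disc $B$ of radius $2\rho$ around $z$ has mass less than $\frac23$. Let $f$ be $1$ within distance $\rho$ of $z$, be $0$ outside $B$, and be linear in the distance from $z$ in between. Then $\Var_\mu f\geq\frac1{96}\cdot\frac13$.

Only messages with an endpoint in $B$ contribute to $\En(f)$, and each contributes at most $\min\{1,\ell_e/\rho\}^2$. For $j\geq0$, cover $B$ by $O(4^j)$ discs of radius $2^{-j}\rho$. Lemma~\ref{lem:sparse} shows that $O(4^jT)$ of these messages have length at least $2^{-j}\rho$. So the lengths at least $\rho$ contribute $O(T)$, and so does each class of lengths $[2^{-j}\rho,2^{1-j}\rho)$. For $J=\lceil\log_2(m/T)\rceil$, all lengths below $2^{-J}\rho$ together contribute at most $m4^{-J}\leq T$. Hence $\En(f)=O(T(J+1))$.
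\end{proof}

For example, a bounded degree expander needs $\Omega(m)$ rounds in every layout, and the $k\times k\times k$ grid needs $\Omega(k/\log k)$.

\subsection{Spreading a Set of Messages}
In this subsection, the value of a function on a message means its value on the sender. The following lemma is the only place where the upper bound uses the eigenvalue problems. We prove it in Appendix~\ref{app:split}.

\begin{lemma}[Splitting]\label{lem:split}
Let $C\subseteq M$ have more than $4\Delta$ messages, and let $q$ be a positive integer. In time polynomial in $m$ and $q$ we can find $h:V\to[0,1]$ with $\En(h)\leq112q\Lambda$, such that the sets $C_0$ and $C_1$ of messages of $C$ with value $0$ and $1$ satisfy
\[
|C_0|,\,|C_1|\geq|C|/56\qquad\text{and}\qquad|C\setminus(C_0\cup C_1)|\leq2|C|/q.
\]
\end{lemma}

A \emph{$\rho$-cell} is a half-open square of the grid $\rho\mathbb Z^2$. Below, the vectors $\xi$ are always independent and uniform in $[-1,1]^2$, with one vector for each entry of a list of functions.

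\begin{lemma}[Spreading]\label{lem:spread}
There is a number $K=\Theta(\Lambda L^2)$, $K\geq1$, for which the following holds. Given a nonempty $F\subseteq M$, we can find in polynomial time a set $F'\subseteq F$ with $|F'|\geq\frac34|F|$, and a list $\Phi$ of functions $V\to\R$, such that:
\begin{enumerate}
\item[(a)] $\sum_{\phi\in\Phi}\En(\phi)\leq K|F|$;
\item[(b)] for every fixed $y:V\to\R^2$ and $\rho>0$, with probability at least $1-2^{-9L}$, the map $y+\sum_{\phi\in\Phi}\xi_\phi\phi$ puts the senders of at most $20L(4\Delta+L\rho^2)$ messages of $F'$ in each $\rho$-cell.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the cluster $F$. Split every cluster $C$ of size more than $4\Delta$ into children $C_0$ and $C_1$, using the function $h_C$ of Lemma~\ref{lem:split} with $q=448L$. A child has at most $\frac{55}{56}$ of the messages of its parent, so there are at most $56L$ levels of splits. Each level loses at most $2|F|/q$ messages. Thus the union $F'$ of the leaf clusters has size at least $\frac34|F|$.

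Define functions with values in $[0,1]$ by $\phi_F=1$ and
\[
\phi_{C_0}=\phi_C\cos(\pi h_C/2),\qquad\phi_{C_1}=\phi_C\sin(\pi h_C/2).
\]
Then $\phi_C$ is $1$ on $C$, and is $0$ on every cluster disjoint from $C$. As in the IMS localization formula of spectral theory, this choice keeps the energies from multiplying. For $a,b\in[0,1]$,
\[
|ae^{i\theta}-be^{i\theta'}|^2=(a-b)^2+ab\,|e^{i\theta}-e^{i\theta'}|^2\leq(a-b)^2+(\theta-\theta')^2,
\]
and therefore
\begin{equation}\label{eq:ims}
\En(\phi_{C_0})+\En(\phi_{C_1})\leq\En(\phi_C)+\tfrac{\pi^2}4\En(h_C).
\end{equation}

For $0\leq j\leq L$, let $s_j=4^{j+1}\Delta$, and let $\mathcal P_j$ consist of the maximal clusters of size at most $s_j$. Each message of $F'$ lies in exactly one cluster of $\mathcal P_j$, and $\mathcal P_L=\{F\}$. The list $\Phi$ has an entry $\sqrt{s_j}\,\phi_C$ for each $j$ and each $C\in\mathcal P_j$.

If $|F|\leq s_j$, then the one entry for $j$ has energy zero. Otherwise every cluster of $\mathcal P_j$ has size more than $s_j/56$, so $\mathcal P_j$ arises from fewer than $56|F|/s_j$ splits. By~\eqref{eq:ims}, the entries for $j$ have total energy $O(q\Lambda|F|)$. Summing over $j$ proves (a).

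For (b), fix $e_1,\dots,e_i\in F'$, not necessarily distinct. For $e\in F'$, let $j(e)$ be the least $j$ such that $e$ shares a cluster of $\mathcal P_j$ with one of $e_1,\dots,e_i$. At most $is_j$ messages have $j(e)=j$. If $j(e)=j\geq1$, consider the entry of $\Phi$ for the cluster of $e$ in $\mathcal P_{j-1}$. It vanishes on $e_1,\dots,e_i$, and equals $\sqrt{s_{j-1}}$ on $e$. Condition on the vectors of all other entries. The senders of $e_1,\dots,e_i$ are then fixed, while the sender of $e$ is uniform in a square of area $4s_{j-1}=s_j$. So it joins the cell of $e_1$ with conditional probability at most $\rho^2/s_j$.

Let $Z_i$ be the expected number of ordered $i$-tuples from $F'$ whose senders share a cell. We have shown that $Z_{i+1}\leq i(4\Delta+L\rho^2)Z_i$. With $k=10L$ and $B=k(4\Delta+L\rho^2)$, this gives $Z_k\leq mB^{k}$. A cell with more than $2B$ messages yields more than $(2B)^k$ tuples. By Markov's inequality, such a cell exists with probability at most $m2^{-k}\leq2^{-9L}$.
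\end{proof}

\subsection{Choosing the Scales}
We now build one list $\Psi$ of functions for the whole multigraph. No random choices are made yet. Every message $e$ has a weight $w(e)$, which is a power of $4$. Initially all weights are $1$, all messages are \emph{active}, and $\Psi$ is empty. While some message is active, we run the following phase.
\begin{enumerate}
\item For each weight $w$ held by an active message, apply Lemma~\ref{lem:spread} to the set $F$ of active messages of weight $w$. Append the functions $\sqrt w\,\phi$, for $\phi\in\Phi$, to $\Psi$. Record $F'$ as a \emph{batch} of weight $w$, and make its messages inactive.
\item For every $e\in M$, let $a(e)$ be the sum of $(\psi(u_e)-\psi(v_e))^2$ over the functions $\psi$ appended in this phase. If $a(e)>16Kw(e)$, make $e$ active, and raise $w(e)$ to the least power of $4$ that is at least $a(e)/(16K)$.
\end{enumerate}

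\begin{lemma}\label{lem:phases}
The procedure stops after at most $L+1$ phases, and records at most $(L+1)^2$ batches. Every message $e$ belongs to a batch whose weight is its final weight $w(e)$, and
\begin{equation}\label{eq:var}
\sum_{\psi\in\Psi}(\psi(u_e)-\psi(v_e))^2\leq32KL\,w(e).
\end{equation}
\end{lemma}
\begin{proof}
Let $W$ be the total active weight at the start of a phase. Step~1 leaves active weight at most $W/4$, and gives $\sum_ea(e)\leq KW$. A raised weight is less than $a(e)/(4K)$, so the raised weights sum to at most $W/4$. The active weight therefore at least halves. It starts at $m$, so there are at most $L+1$ phases. No weight exceeds $m$, so each phase records at most $L+1$ batches.

A message becomes active whenever its weight changes, so its last batch has its final weight. At the end of each phase $a(e)\leq16Kw(e)$, and weights never decrease. Summing over at most $2L$ phases gives~\eqref{eq:var}.
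\end{proof}

\begin{proposition}\label{prop:main}
For fixed $\alpha>2$ and $\beta\geq1$, we have $\Omega(\Lambda/\log m)\leq T^*(H)\leq O(\Lambda\log^8m)$. A randomized algorithm finds, in expected polynomial time, a layout on a grid of polynomial size and a schedule with $O(\Lambda\log^8m)=O(T^*(H)\log^9m)$ rounds in which all powers are equal.
\end{proposition}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:lower}. For the upper bound, place each node $v$ at $x(v)=\sum_{\psi\in\Psi}\xi_\psi\psi(v)$, and let $\rho=32L\sqrt K$. We claim that with probability at least $\frac12$ both of the following hold:
\begin{enumerate}
\item[(i)] every message $e$ has length at most $\rho\sqrt{w(e)}$;
\item[(ii)] for every batch, of weight $w$ say, each $\rho\sqrt w$-cell contains the senders of at most $20L(4\Delta+L\rho^2)=O(\Lambda L^6)$ of its messages.
\end{enumerate}
By~\eqref{eq:var} and Hoeffding's inequality, a coordinate of $x(u_e)-x(v_e)$ exceeds $\frac12\rho\sqrt{w(e)}$ in absolute value with probability at most $2\exp(-4L)$. So (i) fails with probability at most $4m\exp(-4L)<\frac14$. For (ii), fix a batch, condition on the vectors of all functions that were not appended for it, and divide $x$ by $\sqrt w$. Lemma~\ref{lem:spread}(b) applies, so (ii) fails with probability at most $(L+1)^22^{-9L}<\frac14$.

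We sample until (i) and (ii) hold. We then move each node by at most $1$, so that the nodes occupy distinct points of $\frac1{2m}\mathbb Z^2$. The list $\Psi$ has polynomial length and polynomially bounded values, so the resulting grid has polynomial size.

Schedule each message with its last batch, treating the batches one after another by the usual periodic coloring of cells~\cite{GOW07}. For a batch of weight $w$, let $R=\rho\sqrt w\geq2$, and assign each message to the $R$-cell that held its sender before the move. Color the cells by their two indices modulo an integer $z\geq4$. In a round, choose one color, and send at most one message from each cell of that color. Each message has length at most $2R$. For each $i\geq1$, there are $8i$ cells of the same color at $\ell_\infty$-offset $iz$ from its cell, and their senders are at distance at least $(iz-3)R$ from its receiver. With equal powers, the ratio of interference to signal is at most
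\[
\sum_{i\geq1}8i\left(\frac2{iz-3}\right)^\alpha .
\]
Since $\alpha>2$, this is less than $1/\beta$ for a large enough constant $z$. Each batch takes $O(\Lambda L^6)$ rounds, and there are $O(L^2)$ batches.

The algorithm need not know $\Lambda$. It starts with the guess $2\Delta$, and restarts with twice the guess whenever an eigenvalue computed in Lemma~\ref{lem:split} exceeds it. The final guess is $O(\Lambda)$. Polynomial precision is also enough. Eigenvectors are needed only with Rayleigh quotient $O(\Lambda)$. The functions $\phi_C$ can be rounded with a negligible change in energy, keeping the values $0$ and $1$ exact. The error from sampling the vectors $\xi$ is absorbed in the final move.
\end{proof}

\section{Planar Multigraphs}\label{sec:planar}
We use the following sufficient condition of Kesselheim~\cite[Theorem~3]{K11}. It is applied there with threshold $2\beta$, so that our strict inequality holds.

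\begin{lemma}[Kesselheim]\label{lem:K}
There is a constant $\tau>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $S$ be a set of node-disjoint messages, ordered by nondecreasing length with ties broken arbitrarily. Then $S$ is feasible if every $e\in S$ satisfies
\begin{equation}\label{eq:K}
\sum_{e'\in S\text{ before }e}\left(\frac{\ell_{e'}^\alpha}{d(u_{e'},v_e)^\alpha}+\frac{\ell_{e'}^\alpha}{d(u_e,v_{e'})^\alpha}\right)\leq\tau.
\end{equation}
\end{lemma}

\subsection{Node Gadgets and the Layout}
Fix a plane drawing of $H$. Replace each node $v$, of degree $k$ say, by a binary tree with root $v$, with $k$ leaves, and of height $\lceil\log_2k\rceil$. Attach the messages of $v$ to the leaves in their cyclic order. The result is a simple planar graph $G$ of maximum degree at most $3$. Each message $e$ gives a path $Q_e$ in $G$ from the root $u_e$ to the root $v_e$. For a vertex $p$ of $G$, let $t_p$ be one plus its depth in its tree. Then $p$ lies on at most $4\Delta2^{-t_p}$ of these paths, and each path has at most two vertices with any given value of $t_p$.

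Every simple planar graph of bounded degree is a subgraph of a simple triangulation of bounded degree~\cite{KB97}. By adding a new outer triangle, we may assume that all vertices of $G$ are interior. Koebe's theorem~\cite{K36} represents the triangulation by discs with disjoint interiors, so that adjacent vertices have tangent discs. Let $c_p$ and $r_p$ be the center and radius for $p$. The ring lemma~\cite{RS87} says that if $k$ discs surround a unit disc, then their radii are bounded below by a positive function of $k$. Hence adjacent vertices of $G$ have radii within an absolute constant factor $c$ of each other.

The layout places each node $v$ of $H$ at $c_v$. Put $b=4(1+c)$ and $R_p=b\,t_p^2\,r_p$.

\begin{lemma}\label{lem:anchor}
Let $v$ be an endpoint of $e$, and let $r_v\leq\delta\leq\ell_e$. Then some vertex $p$ of $Q_e$ has $d(c_p,c_v)\leq\delta$ and $r_p\leq\delta\leq R_p$.
\end{lemma}
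\begin{proof}
Write $Q_e$ as $p_0=v,p_1,\dots$, and let $j\geq1$ be the first index with $d(c_{p_j},c_v)\geq\delta$. Then $\delta\leq(1+c)\sum_{i<j}r_{p_i}$. Since $\sum_it_{p_i}^{-2}<4$, some $p=p_i$ with $i<j$ has $R_p\geq\delta$. Its center is within distance $\delta$ of $c_v$. Either $p=v$, or the disc of $p$ does not contain $c_v$. In both cases $r_p\leq\delta$.
\end{proof}

We call such a vertex an \emph{anchor} for $(e,v,\delta)$. Note that $\delta=\ell_e$ is always allowed.

\subsection{Conflicts and the Schedule}
Let $A=3/(\alpha-2)$. A message $e'$ \emph{disturbs} a vertex $p$ of $G$ if it has an endpoint within distance $2R_p$ of $c_p$, and
\[
r_p/(2t_p^A)\leq\ell_{e'}\leq R_p .
\]
Two messages \emph{conflict} if they share a node, or if one of them disturbs a vertex on the path of the other.

\begin{lemma}\label{lem:color}
The messages can be partitioned into $O(\Delta)$ sets without conflicts.
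\end{lemma}
\begin{proof}
Fix $e'$ and $t$. The disc of a vertex $p$ with $t_p=t$ that $e'$ disturbs has radius at least $\ell_{e'}/(bt^2)$. It lies within distance $3R_p\leq6bt^{A+2}\ell_{e'}$ of an endpoint of $e'$. Comparing areas, there are $O(t^{2A+8})$ such vertices. So $e'$ disturbs vertices on $O(\sum_tt^{2A+8}\Delta2^{-t})=O(\Delta)$ paths. It also shares a node with at most $2\Delta$ messages. Every subgraph of the conflict graph thus has average degree $O(\Delta)$, and greedy coloring gives the partition.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $S$ have no conflicts, let $e\in S$, and let $v$ be an endpoint of $e$. Write $d_{e'}$ for the distance from $c_v$ to the nearer endpoint of $e'$. Then
\[
\sum_{e'\in S\setminus\{e\},\ \ell_{e'}\leq\ell_e}(\ell_{e'}/d_{e'})^\alpha=O(1).
\]
\end{lemma}
\begin{proof}
Let $r_v\leq\delta\leq\ell_e$, and let $p$ be an anchor for $(e,v,\delta)$. A message $e'\in S\setminus\{e\}$ does not disturb $p$, so
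\begin{equation}\label{eq:small}
\ell_{e'}\leq\delta\ \text{ and }\ d_{e'}\leq\delta\qquad\Longrightarrow\qquad\ell_{e'}<\delta/(2t_p^A).
\end{equation}
We draw two conclusions for the messages $e'$ in the sum. First, $\ell_{e'}<d_{e'}$. Otherwise $r_v\leq d_{e'}\leq\ell_{e'}$, because $v$ is not an endpoint of $e'$, and~\eqref{eq:small} fails for $\delta=\ell_{e'}$. Second, if $\ell_{e'}\geq\ell_e/2$, then $d_{e'}>\ell_e$, by~\eqref{eq:small} with $\delta=\ell_e$.

The second conclusion holds for every choice of $e$ and $v$. Hence endpoints of different messages of $S$ with lengths in $(\ell/2,\ell]$ are more than $\ell/2$ apart. For any $\delta\geq\ell$, at most $O((\delta/\ell)^2)$ of these messages have $d_{e'}\leq\delta$. Summing over the classes $\ell,\ell/2,\ell/4,\dots$, we find that the terms with $\delta/2<d_{e'}\leq\delta$ and $\ell_{e'}\leq\ell$ add up to
\begin{equation}\label{eq:ring}
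O\big((\ell/\delta)^{\alpha-2}\big).
\end{equation}

Now group the terms by the rings $\delta_j/2<d_{e'}\leq\delta_j$, where $\delta_j=2^j\ell_e$ and $j\in\mathbb Z$. For $j>0$, use~\eqref{eq:ring} with $\ell=\ell_e$. These rings contribute a convergent geometric series. For $j\leq0$, a nonempty ring has $\delta_j\geq r_v$, so there is an anchor $p$ for $(e,v,\delta_j)$. By the first conclusion and~\eqref{eq:small}, we may use~\eqref{eq:ring} with $\ell=\delta_j/t_p^A$. The ring therefore contributes $O(t_p^{-3})$. Since $r_p\leq\delta_j\leq R_p$, each $p$ is the anchor for at most $1+\log_2(bt_p^2)$ values of $j$. The total for $j\leq0$ is $O(\sum_{t\geq1}t^{-3}\log(2t))=O(1)$.
\end{proof}

\begin{proposition}\label{prop:planar}
For fixed $\alpha>2$ and $\beta\geq1$, every planar multigraph $H$ of maximum degree $\Delta$ has $T^*(H)=\Theta(\Delta)$.
\end{proposition}
\begin{proof}
We know that $T^*(H)\geq\Delta$. In each set given by Lemma~\ref{lem:color}, the sums~\eqref{eq:K} are at most a constant $C$, by Lemma~\ref{lem:sum} applied to both endpoints. Split the set into $\lceil C/\tau\rceil$ parts as follows. Go through it in order of length, and put each message in the part where its sum is least. That sum is at most $\tau$, so every part is feasible by Lemma~\ref{lem:K}.
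\end{proof}

\subsection{Bounded Power Levels}
\begin{proposition}\label{prop:tree}
Suppose that the powers used in a round must be within a fixed constant factor of each other. Then every layout of a complete binary tree of height $k$, with its messages directed arbitrarily, needs $\Omega(k^{1/(\alpha+1)})$ rounds.
\end{proposition}
\begin{proof}
Every finite planar set has a subset with at least $\frac1{144}$ of its points and at most $\frac18$ of its diameter. Starting from all the nodes, this gives $\Omega(k)$ nested sets with at least two points each. Let $z$ be a node of the last one. Each of the sets has a node whose distance from $z$ is between half its diameter and its diameter. So there are $\Omega(k)$ nodes other than $z$ whose distances from $z$ differ pairwise by a factor of at least $4$.

Consider a schedule with $T$ rounds. Let $D_e$ be the distance from $z$ to the farther endpoint of $e$, and let $a_e=\ell_e/D_e\leq2$. For $0<a\leq2$, take the messages of one round with $a_e\geq a$, and among them the one with the largest $D_e$. All their senders are within distance $2\ell_e/a$ of its receiver. Since the powers are comparable, there are $O(a^{-\alpha})$ of them. Hence the $i$th largest $a_e$ in the tree is $O((T/i)^{1/\alpha})$.

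Delete the $O(T)$ messages with $a_e\geq\frac12$, which include those at $z$. This leaves $O(T)$ components. Along a remaining message, the natural logarithm of the distance from $z$ changes by at most $2a_e$. A path has at most $2k$ messages, so within a component this logarithm varies by $O(T^{1/\alpha}k^{1-1/\alpha})$. The first paragraph now gives $k=O(T^{1+1/\alpha}k^{1-1/\alpha})$, which is the claim.
\end{proof}

\section{Reduction}\label{sec:hard}
We reduce from $3$-edge-coloring of cubic graphs, which is NP-complete~\cite{H81}. Here we take $\beta=1$ and $\alpha\geq3$. Since the layout is free, we enforce constraints only through shared nodes. We use the edge gadget of Lin and Schalekamp~\cite{LS12}, a path whose steps carry one and two messages alternately, and their device of doubling a few powers. We let two gadgets cross by making the steps of one much shorter than those of the other.

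\subsection{Tiles}
Given a cubic graph $G$, compute an orthogonal drawing with crossings on an array of unit square tiles of polynomial size. Up to rotation, a nonempty tile is a straight piece, a turn, a crossing, or a vertex with three legs. We fix one design for each type. Its arcs are injective $C^1$ curves on $[0,1]$ with nonzero velocity, and have speed $1$ at both ends. They touch the boundary of the tile only at their ends, perpendicularly and at midpoints of sides. The three legs of a vertex leave it at mutual angles of $120^\circ$. The two arcs of a crossing meet at a right angle, both at parameter $\frac12$, where their speeds are $1$ and $\varepsilon$. The arcs of a tile are otherwise disjoint. Here $\varepsilon>0$ is a small absolute constant.

\subsection{Edge Gadget}
Let $N$ be a large odd constant. Cut each arc into $N$ \emph{steps} of equal parameter length. If an edge of $G$ has an even number of arcs, cut one of its two legs into $N+1$ steps instead. Each edge becomes a path with an odd number of steps, and no node lies on a crossing point. The odd steps, which include the first and the last, carry one message each. The even steps carry two parallel messages each.

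Direct the odd steps of a path in alternating directions, working inward from both ends and starting at each end with a step directed away from the vertex. Let the two patterns meet at a tile boundary. There, two consecutive odd steps may point the same way. If so, the one whose receiver is adjacent to the sender of the other is called \emph{boosted}. Treat the even steps in the same way. This defines a multigraph $H$ of maximum degree $3$, which is the output of the reduction.

\begin{proposition}\label{prop:hard}
Let $\beta=1$ and $\alpha\geq3$. For suitable constants $\varepsilon$ and $N$, we have $T^*(H)\leq3$ if and only if $G$ is $3$-edge-colorable. Hence deciding whether $T^*(H)\leq3$ is NP-hard.
\end{proposition}
\begin{proof}
Suppose that some layout has a three round schedule. An even step occupies two rounds, so the odd steps on both sides of it use the third. Thus all odd steps of a path use the same round. The three paths at a vertex use different rounds for their odd steps, and this is an edge coloring of $G$.

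Conversely, given an edge coloring, use the layout of the tiles. Send the odd steps of each path in the round of its color, and the even steps in the other two rounds. For $\alpha=3$, give message $e$ power $\ell_e^2$, or $2\ell_e^2$ if it is boosted. We show in Appendix~\ref{app:hard} that all messages are received. For $\alpha>3$, raise every power to the exponent $\alpha/3$. Each ratio of one interference term to the signal is less than $1$ and is raised to the same exponent, so it does not increase.
\end{proof}

\section{Open Problems}\label{sec:open}
A large gap remains between the hardness factor $\frac43$ and the approximation factor $O(\log^9m)$. We do not know whether a constant factor is possible, nor what the best exponents in Proposition~\ref{prop:main} are. It would also be interesting to know whether $T^*(H)=O(\Delta)$ holds for every class of multigraphs that excludes a fixed minor. Our reduction needs $\beta=1$ and $\alpha\geq3$, and leaves the other parameters open. Finally, in $\R^3$ with $\alpha>3$ the natural candidate for $\Lambda$ uses cubes in place of squares, and we ask whether it determines the latency in the same way.

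\appendix

\section{Proof of the Splitting Lemma}\label{app:split}
As before, functions are evaluated on a message at its sender. Write $[a]$ for the point of $[0,1]$ nearest to $a$. The first step is the classical dyadic truncation argument of Maz'ya~\cite{M85}.

\begin{fact}\label{fact:piece}
Given $U\subseteq M$ with $|U|\geq2\Delta$, we can find $f:V\to[0,1]$ with the following properties. It equals $1$ on $a\geq1$ messages of $U$, it is positive on at most $\min\{28a,|U|/2\}$ of them, and $\En(f)\leq28\Lambda a/|U|$.
\end{fact}
\begin{proof}
Let $\mu$ be the distribution of the sender of a uniformly random message of $U$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. No node has mass above $\frac12$, so $\lambda(\mu)\leq\Lambda$. Take a minimizer, subtract a median, and let $g_+$ and $g_-$ be the positive and negative parts. Then $\En(g_+)+\En(g_-)\leq\Lambda(\|g_+\|^2+\|g_-\|^2)$. After normalizing one of the two parts, we have a function $g\geq0$ with $\|g\|=1$, $\En(g)\leq\Lambda$, and $\mu(g>0)\leq\frac12$.

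For $j\in\mathbb Z$, let $g_j=[2^{-j}g-1]$. The functions $2^jg_j$ sum to $g$, and their increments along a message all have the same sign. Hence $\sum_j4^j\En(g_j)\leq\Lambda$. Summing a geometric series at each node gives
\[
\sum_j4^j\mu(g_j>0)\leq\tfrac43\qquad\text{and}\qquad\sum_j4^j\mu(g_j=1)\geq\tfrac1{12}.
\]
So some $j$ has $\mu(g_j=1)>0$ and $\En(g_j)/\Lambda+\mu(g_j>0)\leq28\mu(g_j=1)$. Take $f=g_j$. There are only $O(|V|)$ distinct functions $g_j$ to try.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Start with $U=C$. While $|U|\geq|C|/2$, apply Fact~\ref{fact:piece}, and remove from $U$ the messages on which $f$ is positive. Let $f^*$ be the pointwise maximum of the functions found, and let $a_1,a_2,\dots$ be the corresponding values of $a$.

No step removes more than half of $U$, so at least $|C|/4$ messages remain, and $f^*$ is $0$ on them. More than $|C|/2$ messages were removed, so $f^*$ is $1$ on at least $\sum_ia_i\geq|C|/56$ messages. The energy of a maximum is at most the sum of the energies, so $\En(f^*)\leq\sum_i56\Lambda a_i/|C|\leq56\Lambda$.

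For $0\leq i<q$, let $h_i=[qf^*-i]$. Each $h_i$ agrees with $f^*$ wherever $f^*$ is $0$ or $1$. We have $\sum_i\En(h_i)\leq q^2\En(f^*)$, and each message has $0<h_i<1$ for at most one $i$. So fewer than half of the indices have $\En(h_i)>112q\Lambda$, and fewer than half have $0<h_i<1$ on more than $2|C|/q$ messages of $C$. Any remaining index gives the function $h$.
\end{proof}

\section{Proof that the Messages of the Reduction Are Received}\label{app:hard}
Let $\alpha=3$, and consider one round of the schedule in Proposition~\ref{prop:hard}. We first bound the ratio of interference to signal in three ideal configurations, and then pass to the tiles. We use $\sum_{i\geq2}i^{-3}<0.203$. By the choice of directions, a vertex of $G$ is never a receiver, and only the receiver of a boosted message has an interfering sender next to it on its path.

\begin{fact}\label{fact:line}
On a straight path with unit steps, of which at most one active step is boosted, every ratio is less than $0.71$.
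\end{fact}
\begin{proof}
A message that is not boosted has signal $1$, and interference less than $0.406+2^{-3}$. The last term allows for one doubled power. A boosted message has signal $2$, and interference less than $1.406$.
\end{proof}

\begin{fact}\label{fact:vertex}
On three straight legs at angles of $120^\circ$, with unit steps and no boosted message, every ratio is less than $0.84$.
\end{fact}
\begin{proof}
The signal is $1$. The $i$th node of one leg and the $j$th node of another are at distance $\sqrt{i^2+ij+j^2}$. For a receiver with $i=1$, its own leg contributes less than $0.203$. Each other leg contributes at most
\[
3^{-3/2}+\sum_{j\geq2}(j+\tfrac12)^{-3}\leq3^{-3/2}+\int_2^\infty t^{-3}\,dt<0.318.
\]
For $i\geq2$, its own leg, including the vertex, contributes less than $0.406$. The distances to another leg are at least $j+1$, so each other leg contributes less than $0.203$.
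\end{proof}

\begin{fact}\label{fact:cross}
Consider two straight paths without boosted messages, with nodes at $(i+\frac12,0)$ and at $(0,\varepsilon(j+\frac12))$ for $i,j\in\mathbb Z$. If $\varepsilon$ is small enough, then every ratio is less than $\frac12$.
\end{fact}
\begin{proof}
The path of the receiver contributes less than $0.406$ to the ratio. A long message has signal $1$, and the short messages add interference at most
\[
\varepsilon^2\sum_j\big(\tfrac14+\varepsilon^2(j+\tfrac12)^2\big)^{-3/2}=O(\varepsilon).
\]
A short message has signal $1/\varepsilon$, and the long messages add at most $\sum_i|i+\frac12|^{-3}=O(1)$.
\end{proof}

We fix such an $\varepsilon$, and with it the designs of the tiles.

\begin{fact}
There is an odd constant $N$, independent of $G$ and its edge coloring, for which all messages are received.
\end{fact}
\begin{proof}
Otherwise there is a sequence of colored graphs, with $N\to\infty$, each having a message that fails. Move its receiver to the origin, and rescale distances and powers so that it has length $1$ and power $1$ or $2$. This changes no ratio. Before rescaling, all steps had length $\Theta(1/N)$. So now all powers are $O(1)$, and there are $O(t^2)$ nodes within any distance $t\geq1$, with constants that depend only on the designs. The senders beyond distance $R$ therefore contribute $O(1/R)$ to the ratio. Fix $R$ so that this is less than $0.1$.

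There are finitely many designs. Their arcs are $C^1$, join with matching velocities at tile boundaries, and otherwise meet only at vertices and crossings, at the prescribed angles and speeds. Since $N$ is odd, a crossing is at the middle parameter of a step of each path. Boosted messages occur only within a bounded number of steps of a tile boundary. Hence, along a subsequence, the senders within distance $R$ and their powers converge to part of a configuration similar to one in Facts~\ref{fact:line}, \ref{fact:vertex} and~\ref{fact:cross}. Their contribution is eventually less than $0.85$. The whole ratio is then less than $0.95$, so the message does not fail, a contradiction.
\end{proof}

\end{document}
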